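# A Sharp Threshold for Linear Relaxations of Joint Normal Probabilistic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Replacing the random right hand side of a joint probabilistic constraint by $N$ scenarios leads to an NP-hard binary problem. We prove that a known linear relaxation of this problem becomes exact as $N\to\infty$ for all normal right hand sides with $m$ rows, provided the risk $\alpha<0.1$ is small compared with $1/\ln m$. Probability 0.95 with up to 170,000 rows is covered. If $\alpha\to0$ and $2\alpha\ln m\to\gamma$, the worst-case inflation of the risk by the infinite-sample relaxation tends to 1 for $\gamma\le1$ and to $e^{\gamma-1}/\gamma$ for $\gamma>1$. Under our exactness condition the integrality gap, measured in probability, is $O\big(\alpha(m\ln N/(\alpha N))^{2/3}\big)$ for large $N$. The duality gap of efficient point methods obeys the same bound for every $m$, and the bound is sharp up to the logarithm. Above the threshold, a sequence of linear relaxations converges geometrically to within sampling error. Under explicit conditions the positive results extend to convex functions of normal vectors.

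**Keywords:** Stochastic Programming, Probabilistic Constraints, Efficient Points, Integrality Gap, Ehrhard's Inequality

## 1 Introduction

Let $Y$ be a random vector in $\mathbb R^m$ with distribution function $F$, and put $\mathcal Z_p=\{z:F(z)\ge p\}$. Given concave functions $f,g_1,\dots,g_m$ on $\mathbb R^n$ and a compact convex set $\mathcal D$, we study the problem

$$\max f(x)\quad\text{subject to}\quad g(x)\in\mathcal Z_p,\quad x\in\mathcal D. \tag{1}$$

We call $\alpha=1-p$ the *risk*.

Dentcheva, Lai and Ruszczyński [4] replace $\mathcal Z_p$ by its convex hull, which they build from $p$-efficient points. For normal $Y$ this loses nothing, since $\mathcal Z_p$ is convex. In their computations, however, $F$ is replaced by the distribution function $\hat F$ of $N$ scenarios. The level set $\hat{\mathcal Z}_p$ of $\hat F$ is in general not convex. A duality gap appears, and each new efficient point requires solving a binary problem.

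The scenario problem is statistically consistent [12] but NP-hard [13]. Luedtke, Ahmed and Nemhauser [13] gave a strong extended formulation for it, and further cuts have been developed since [10, 16]. The linear relaxation of the formulation in [13] defines a polyhedron $\mathcal L_p$ with

$$\hat{\mathcal Z}_p\subset\operatorname{co}\hat{\mathcal Z}_p\subset\mathcal L_p .$$

We determine how far apart these sets are when the scenarios are drawn independently from a normal distribution with an arbitrary correlation matrix. Let $\alpha<0.1$.

1. If $2\alpha\ln(em/\alpha)<1$, or if $p\ge0.95$ and $m\le170{,}000$, the relaxation is asymptotically exact. For large $N$, with high probability, each of its points satisfies the *unrelaxed* scenario constraint at level $p-O(\alpha(m\ln N/(\alpha N))^{2/3})$. This loss is of smaller order than the sampling error (Theorem 5.1).
2. For $\operatorname{co}\hat{\mathcal Z}_p$ the same estimate holds for all $m$. It is sharp up to the logarithm (Proposition 5.2).
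3. As $\alpha\to0$, exactness for all correlation matrices ends at $2\alpha\ln m=1$. We find the limiting worst-case loss beyond this point (Theorem 4.2).
4. For any $m$, a sequence of such relaxations solves (1) up to sampling error. It halves the remaining objective error every $O(1+\alpha\ln m)$ steps (Theorem 6.1).

Below the threshold, then, the binary variables are asymptotically unnecessary. The constraint is described to relative error $\varepsilon$ in the risk by a linear system that is built from samples alone and has size polynomial in $m$, $1/\alpha$ and $1/\varepsilon$.

We know of no earlier proof that this integrality gap vanishes. The CVaR approximation [15] has a bias that persists as $N\to\infty$. Rescaling its scenarios can remove the bias, but the best scaling is NP-hard to find [6]. Randomized algorithms for log-concave laws [7] do not concern the scenario formulation.

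Several of our tools are known. The link between the formulation of [13] and submodularity is developed in [9], and related relaxations are studied in [1]. We obtain concavity from Ehrhard's inequality [5]; an earlier concavity region for the normal distribution function is in [18]. Proposition 3.3(a) adapts an argument of Nazarov [14], and related density bounds appear in [3]. The exponent $2/3$ goes back to the one-dimensional theorem of Kiefer and Wolfowitz [8]. Deducing it from a quadratic margin inequality is standard in statistical learning [2].

## 2 The Linear Relaxation

Let $Y^1,\dots,Y^N$ be the scenarios and fix a *corner* $c\in\mathbb R^m$. For each row $i$, list the values $Y_i^s$ that exceed $c_i$ as $h_{i1}\ge\dots\ge h_{ik_i}$. Let $s(i,k)$ be the scenario giving $h_{ik}$, and put $h_{i,k_i+1}=c_i$. We define $\mathcal L_p(c)$ as the set of $z$ for which the following system has a solution $(y,w)$:

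$$\begin{aligned}
&z_i\ge h_{i1}-\sum_{k=1}^{k_i}(h_{ik}-h_{i,k+1})w_{ik},\\
&w_{i1}\ge\dots\ge w_{ik_i}\ge0,\qquad w_{ik}\le y_{s(i,k)},\\
&\sum_{s=1}^N y_s\le\alpha N,\qquad y\in[0,1]^N .
\end{aligned}\tag{2}$$

Let $\hat l$ be the vector of $p$-quantiles of the marginals of $\hat F$, and write $\mathcal L_p=\mathcal L_p(\hat l)$. With this corner and binary variables, (2) is the extended formulation of [13]. For $c\ge\hat l$ it has $O(N+m+\alpha Nm)$ variables and constraints.

**Lemma 2.1** *A point $z$ belongs to $\mathcal L_p(c)$ if and only if some finitely valued random vector $V\ge c$ satisfies $\mathbb EV\le z$ and $\mathbb E\hat F(V)\ge p$. Here the scenarios are held fixed.*

**Proof:** Given a solution of (2), take $\theta$ uniform on $(0,1)$ and put

$$V_i=h_{i1}-\sum_k(h_{ik}-h_{i,k+1})\,1_{\{\theta<w_{ik}\}}.$$

Then $V\ge c$ and $\mathbb EV\le z$. If $y_{s(i,k)}\le\theta$, then $w_{ij}\le\theta$ for all $j\ge k$, so $V_i\ge h_{ik}$. Hence $y_s\le\theta$ implies $Y^s\le V$, and $\mathbb E\hat F(V)\ge1-N^{-1}\sum_sy_s\ge p$.

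Conversely, given $V$, put $y_s=\mathbb P[Y^s\not\le V]$ and $w_{ik}=\mathbb P[V_i<h_{ik}]$. The first line of (2) follows by taking expectations in

$$V_i\ge h_{i1}-\sum_k(h_{ik}-h_{i,k+1})\,1_{\{V_i<h_{ik}\}}.$$

The other lines are immediate. □

Every point of $\hat{\mathcal Z}_p$ dominates $\hat l$, so $\operatorname{co}\hat{\mathcal Z}_p\subset\mathcal L_p$.

We define the *infinite-sample relaxation* $\mathcal L_p^\infty$ by the condition of Lemma 2.1, with $F$ in place of $\hat F$ and with the $p$-quantiles of the marginals of $F$ as the corner. It contains $\mathcal Z_p$.

Log-concavity does not make this relaxation exact. For the uniform distribution on $[0,1]^2$, the function $F$ is strictly convex along the diagonal, and so $\mathcal L_p^\infty\ne\mathcal Z_p$ for every $p\in(0,1)$.

## 3 Tangent Planes of the Distribution Function

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $\bar\Phi=1-\Phi$. The Mills ratio

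$$M(x)=\bar\Phi(x)/\varphi(x)=\int_0^\infty e^{-xs-s^2/2}\,ds$$

is convex. For $x>0$ it satisfies $-1\le M'(x)<0$ and $M(x)\ge x/(1+x^2)$. The symbols $\wedge,\vee$ denote componentwise minimum and maximum, $\mathbf 1=(1,\dots,1)$, and $z>l$ means strict inequality in every component.

The following assumption is in force from now on.

**Assumption.** *We have $Y_i=\chi_i(\xi)$, where $\xi$ is standard normal in $\mathbb R^d$ and each $\chi_i:\mathbb R^d\to\mathbb R$ is convex and nonconstant.*

We speak of the *copula case* if $\chi_i(\xi)=\vartheta_i(X_i)$, where $X_i=\langle r_i,\xi\rangle$, $\|r_i\|=1$, and $\vartheta_i$ is convex and strictly increasing. This case contains all normal vectors with positive variances, including singular ones. It also allows lognormal, exponential and Pareto marginals.

Fix $p_0\in[0.9,1)$ and put $\alpha_0=1-p_0$, $a=\Phi^{-1}(p_0)$. Let $l$ be the vector of $p_0$-quantiles of the marginals of $F$, and let

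$$\Omega=\{z>l:F(z)\ge p_0\}.$$

Ehrhard's inequality [5] states that $K\mapsto\Phi^{-1}(\mathbb P[\xi\in K])$ is concave under Minkowski combinations of nonempty closed convex sets. Applied to $K_z=\{x:\chi(x)\le z\}$, it shows that $\Phi^{-1}\circ F$ is concave. In particular, $F$ is concave on $\mathcal Z_{1/2}$.

The convex set $\{\chi_i\le l_i\}$ has probability above $1/2$, so it contains the origin. Thus $\chi(0)\le l$, and $F>0$ on $\{z>l\}$. Also $F<1$ everywhere, because $\chi_i$ is unbounded above. Therefore $\Phi^{-1}\circ F$ is finite on $\{z>l\}$. It is continuous there and has supergradients, which are nonnegative and nonzero.

Consequently, for $z\in\Omega$ and $b=\Phi^{-1}(F(z))$ there is a nonzero vector $u=u(z)\ge0$ such that

$$F(v)\le\Phi\Big(b+\frac{\langle u,v-z\rangle}{\varphi(b)}\Big)\qquad\text{for all }v. \tag{3}$$

We fix one such vector. In the copula case we use the choice made in the proof of Proposition 3.3(a). Define

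$$T_z(v)=F(z)+\langle u(z),v-z\rangle,\qquad \omega_\beta(s)=\min(s^2/\beta,\,s).$$

**Lemma 3.1** *Let $z\in\Omega$ and $\beta=1-F(z)$.*

(i) *If $F(v)\ge1/2$, then $T_z(v)-F(v)\ge\frac1{20}\,\omega_\beta(|F(v)-F(z)|)$.*

(ii) *If $\alpha_0\le F(v)\le1/2$, then $T_z(v)-F(v)\ge0.02$.*

**Proof:** Put $q=F(z)$. By (3), $T_z(v)-F(v)\ge H(F(v))$, where

$$H(y)=q-y+\varphi(b)\big(\Phi^{-1}(y)-b\big).$$

We have $H(q)=H'(q)=0$ and $H''(y)=\varphi(b)x/\varphi(x)^2$ with $x=\Phi^{-1}(y)$. So $H$ is concave on $(0,1/2]$ and convex on $[1/2,1)$.

Let $y\ge q-\beta$. Then $1-y\le2\beta$ and $x\ge0.84$. The function $\varphi\circ\Phi^{-1}$ is concave, symmetric about $1/2$, and vanishes at $0$. Hence $\varphi(x)\le2\varphi(b)$. The lower bound on $M$ gives

$$\frac{x}{\varphi(x)}\ge\frac{x^2}{(1+x^2)(1-y)}\ge\frac{0.4}{2\beta}.$$

Thus $H''\ge1/(10\beta)$ and $H(y)\ge(y-q)^2/(20\beta)$ on $[q-\beta,1)$. Convexity then gives $H(y)\ge(q-y)/20$ on $[1/2,q-\beta]$. This proves (i), and shows that $H(1/2)\ge0.02$.

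Finally,

$$H(\alpha_0)=q-\alpha_0-\varphi(b)(a+b)\ge0.8-2b\varphi(b)\ge0.3 .$$

Concavity of $H$ on $[\alpha_0,1/2]$ gives (ii). □

Let $0<\tau\le0.02$. We call a corner $c\ge l$ *$\tau$-admissible* if $T_z(c)\ge\alpha_0+\tau$ for all $z\in\Omega$. Let $\Delta(v,z)$ be the probability that exactly one of the events $Y\le v$ and $Y\le z$ occurs.

**Proposition 3.2** *Let $z\in\Omega$ and $\beta=1-F(z)$. Suppose that either $F(v\wedge z)\ge1/2$, or $v\wedge z\ge c$ for a $\tau$-admissible corner $c$. Then*

$$F(v)\le T_z(v)-\frac\tau4\,\omega_\beta\big(\Delta(v,z)\big). \tag{4}$$

**Proof:** Put $S=T_z-F$. Every distribution function satisfies

$$F(v)+F(z)\le F(v\wedge z)+F(v\vee z).$$

Since $T_z$ is affine and $S(z)=0$, it follows that

$$S(v)\ge S(v\wedge z)+S(v\vee z),\qquad \Delta(v,z)\le F(v\vee z)-F(v\wedge z).$$

For both $v'=v\wedge z$ and $v'=v\vee z$ we claim that $S(v')\ge\tau\,\omega_\beta(|F(v')-F(z)|)$. If $F(v')\ge\alpha_0$, this follows from Lemma 3.1. Otherwise the second hypothesis holds, and $S(v')\ge T_z(c)-\alpha_0\ge\tau$.

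One of the two numbers $|F(v')-F(z)|$ is at least $\Delta(v,z)/2$. Since $\omega_\beta(s/2)\ge\omega_\beta(s)/4$, we obtain (4). □

Neither the dimension nor the correlations enter the constant in (4). They matter only for admissibility. We call $\Gamma$ a *slope bound* at level $p_0$ if

$$T_z(l)\ge p_0-\Gamma\qquad\text{for all }z\in\Omega .$$

If some slope bound satisfies

$$\Gamma<2p_0-1, \tag{5}$$

then every corner $c\ge l$ is $\tau$-admissible with $\tau=\min(0.02,\,2p_0-1-\Gamma)$.

**Proposition 3.3** *Put $\lambda=\ln(1/\alpha_0)$. The following numbers are slope bounds.*

(a) *In the copula case, $\alpha_0(\kappa-a)/M(\kappa)$ for any $\kappa$ with $\mathbb P[\max_iX_i\le\kappa]\ge p_0$. In particular, $2\alpha_0\ln(m/\alpha_0)$ is a slope bound in this case.*

(b) *In general, $2\alpha_0(\sqrt{d\lambda}+\lambda)$.*

(c) *In general, if $\alpha_0\le0.01$, the number $\sqrt{\alpha_0}\,(2m)^{C/\lambda}$ with an absolute constant $C$.*

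**Proof:** Fix $z\in\Omega$. For every direction $k$, inequality (3) implies

$$\langle u,k\rangle\le\liminf_{t\downarrow0}\frac{F(z)-F(z-tk)}t. \tag{6}$$

(a) Suppose first that $Y=X$, so that $l=a\mathbf 1$. We show that

$$\sum_{i=1}^m u_iM(z_i)\le1-F(z). \tag{7}$$

Take $k_i=M(z_i)$. From each group of indices with the same vector $r_i$, select one with the smallest $z_i$, and call the selected set $I$. For small $t$,

$$F(z)-F(z-tk)\le\sum_{i\in I}\mathbb P[\xi\in K_z,\ X_i>z_i-tk_i].$$

The point $\xi^i=\xi-(X_i-z_i)r_i$ is independent of $X_i$. In the $i$th event, $X_i\in(z_i-tk_i,z_i]$ and $\xi^i$ is within distance $tk_i$ of the closed set $K_z$. The upper limit of the $i$th term divided by $t$ is therefore at most

$$k_i\varphi(z_i)\,\mathbb P[\xi^i\in K_z]=\mathbb P[X_i>z_i,\ \xi^i\in K_z].$$

In the last event $\xi\notin K_z$, and $\xi^i$ is the point of $K_z$ nearest to $\xi$. The nearest point is unique and the vectors $r_i$, $i\in I$, are distinct. So these events are disjoint, and (6) gives (7).

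Lemma 3.1 gives $T_z(\kappa\mathbf 1)\ge p_0$, that is, $\langle u,z-\kappa\mathbf 1\rangle\le F(z)-p_0$. By (7) and the convexity of $M$,

$$1-F(z)\ge M(\kappa)\|u\|_1+M'(\kappa)\langle u,z-\kappa\mathbf 1\rangle\ge M(\kappa)\|u\|_1-(F(z)-p_0).$$

Hence $\|u\|_1\le\alpha_0/M(\kappa)$. Since $\kappa\ge a$,

$$T_z(l)=T_z(\kappa\mathbf 1)-(\kappa-a)\|u\|_1\ge p_0-\alpha_0(\kappa-a)/M(\kappa).$$

The union bound allows $\kappa^2=2\ln(m/\alpha_0)$. Moreover, $(\kappa-a)/M(\kappa)\le(\kappa-a)(\kappa+1/\kappa)\le\kappa^2$, which gives the second bound.

For general $\vartheta_i$, apply this result to $X$ at the point $(\vartheta_i^{-1}(z_i))_i$. Multiply the $i$th component of the resulting vector $u$ by a supergradient of the concave function $\vartheta_i^{-1}$ at $z_i$. By concavity, the new vector satisfies (3) for $Y$, and the value $T_z(l)$ does not decrease.

(b) Since $\chi(0)\le l$, we have $(1-t)K_z\subset K_{z-t(z-l)}$. Differentiating the normal measure of $(1-t)K_z$ and using (6), we get

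$$\langle u,z-l\rangle\le\mathbb E\big[(\|\xi\|^2-d)\,1_{\{\xi\notin K_z\}}\big].$$

For $0<s<1/2$ one has $\ln\mathbb Ee^{s(\|\xi\|^2-d)}\le ds^2/(1-2s)$; see [11]. Put $\beta=1-F(z)$. By Jensen's inequality, conditionally on $\xi\notin K_z$, the right hand side above is at most

$$\beta\inf_{0<s<1/2}\Big(\frac{\ln(1/\beta)}s+\frac{ds}{1-2s}\Big)=2\beta\Big(\sqrt{d\ln(1/\beta)}+\ln(1/\beta)\Big).$$

This expression increases with $\beta$ on $(0,\alpha_0]$, which proves (b).

(c) Put $\beta=\sqrt{\alpha_0}$, $b_1=\bar\Phi^{-1}(\beta)$, $b_2=\bar\Phi^{-1}(2\beta)$, and $\theta=(a-b_1)/(a-b_2)$. Let $z^I(t)$ be obtained from $z$ by subtracting $t(z_i-l_i)$ from the components $i\in I$. We claim that

$$F(z^I(\theta^j))\ge1-\beta\qquad\text{whenever }|I|\le2^j .$$

For $j=0$ this follows from $2\alpha_0\le\beta$. If $|I|\le2^{j+1}$, splitting $I$ in two gives $F(z^I(\theta^j))\ge1-2\beta$. Concavity of $\Phi^{-1}\circ F$ and the identity $(1-\theta)a+\theta b_2=b_1$ complete the induction.

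Take $j=\lceil\log_2m\rceil$ and $I=\{1,\dots,m\}$. Lemma 3.1 gives $\theta^j\langle u,z-l\rangle\le\beta$. Finally, $b_1-b_2=O(\lambda^{-1/2})$, while $a-b_1$ is of order $\lambda^{1/2}$. So $1/\theta=1+O(1/\lambda)$, and (c) follows. □

## 4 The threshold

**Theorem 4.1** *If (5) holds with $p_0=p\ge0.9$, then $\mathcal L_p^\infty=\mathcal Z_p$. In the copula case it suffices that $p\ge0.9$ and $2\alpha\ln(em/\alpha)<1$.*

**Proof:** Let $z\in\mathcal L_p^\infty$ with associated random vector $V$, and suppose that $F(z)<p$. The function $s\mapsto F(z+s\mathbf 1)$ is continuous on $[0,\infty)$, because $z\ge l$. So $F(z')=p$ for some $z'=z+s\mathbf 1$ with $s>0$. By Proposition 3.2,

$$p\le\mathbb EF(V)\le T_{z'}(z)=p-s\|u(z')\|_1<p,$$

a contradiction. The last assertion follows from Proposition 3.3(a). □

For arbitrary convex $\chi_i$ and small $\alpha$, parts (b) and (c) of Proposition 3.3 also give exactness when $d\le c_*/(\alpha^2\ln(1/\alpha))$ or $\ln m\le c_*\ln^2(1/\alpha)$, with an absolute constant $c_*>0$.

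We now show that the constant 2 in Theorem 4.1 is best possible. Let $\Lambda(m,\alpha)$ be the supremum of $(1-F(z))/\alpha$ over all normal distributions in $\mathbb R^m$ with positive variances and all $z\in\mathcal L_{1-\alpha}^\infty$.

**Theorem 4.2** *If $\alpha\to0$ and $2\alpha\ln m\to\gamma\in[0,\infty)$, then*

$$\Lambda(m,\alpha)\to\begin{cases}1,&\gamma\le1,\\ e^{\gamma-1}/\gamma,&\gamma>1.\end{cases}$$

*The limit is attained by vectors with independent components.*

**Proof:** Clearly $\Lambda\ge1$. For the upper bound, suppose that along a subsequence there are points $z\in\mathcal L_p^\infty$ with $1-F(z)\ge R\alpha$, where $R>1$ is fixed. Increasing $z$, we may assume that $1-F(z)=\beta:=R\alpha$. Let $V$ be the associated random vector.

Apply Section 3 with $p_0=1-\beta$. Then $z\in\Omega$ and $V\ge l$. The variable $W=\langle u(z),z-V\rangle$ has $\mathbb EW\ge0$, and Proposition 3.3(a) gives

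$$W\le2\beta\ln(m/\beta)=R\gamma+o(1).$$

By (3), $1-F(V)\ge G(W)$, where $G(s)=\bar\Phi(b-s/\varphi(b))$ and $b=\bar\Phi^{-1}(\beta)$. The function $G$ is convex up to the positive point $b\varphi(b)$ and concave afterwards.

Fix $x\ge0$ with $e^x>R\gamma$, and choose $B$ with $R\gamma<B<e^x$. Let $A$ be the tangent line to $G$ at $-x\beta$. Since $b\beta/\varphi(b)\to1$, we have

$$G(-x\beta)/\beta\to e^{-x},\qquad G'(-x\beta)\to e^{-x}.$$

Thus $A(B)\to Be^{-x}<1$, whereas $G(B)\to1$. By the shape of $G$, eventually $A\le G$ on $(-\infty,B]$, and also $W\le B$. Therefore

$$\alpha\ge\mathbb EG(W)\ge A(\mathbb EW)\ge A(0)=\beta e^{-x}(1+x)(1+o(1)).$$

We conclude that $Re^{-x}(1+x)\le1$ for every $x\ge0$ with $e^x>R\gamma$. The choice $x=0$ would contradict $R>1$, so $R\gamma\ge1$. Letting $x\downarrow\ln(R\gamma)$ gives $1+\ln(R\gamma)\le\gamma$. Hence $\gamma>1$ and $R\le e^{\gamma-1}/\gamma$.

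For the lower bound let $\gamma>1$, let $Y$ be standard normal, and put $\theta=1-1/\gamma$ and $a=\Phi^{-1}(p)$. Define $b>a$ by $\Phi(b)^m=1-(1-\theta)\alpha$. Let $V=a\mathbf 1$ with probability $\theta\alpha$, and $V=b\mathbf 1$ otherwise. Then

$$\mathbb EF(V)\ge(1-\theta\alpha)(1-(1-\theta)\alpha)>p. \tag{8}$$

So $(b-s)\mathbf 1\in\mathcal L_p^\infty$ for $s=\theta\alpha(b-a)$. We have $b^2\sim2\ln m$ and $a=o(b)$, whence $bs\to\theta\gamma$ and $s\to0$. Consequently,

$$1-\Phi(b-s)^m\sim m\bar\Phi(b)e^{\theta\gamma}\sim\alpha(1-\theta)e^{\theta\gamma}=\alpha e^{\gamma-1}/\gamma .$$

□

Inequality (8) is strict and $\hat l\to a\mathbf 1$ almost surely. By Lemma 2.1, the sampled relaxation $\mathcal L_p$ inherits this loss as $N\to\infty$.

## 5 The gaps of the sampled problem

Let $Y^1,\dots,Y^N$ be independent copies of $Y$. For $\delta\in(0,1)$ put

$$\zeta=\frac{2m\ln(2N+1)+\ln(8/\delta)}N .$$

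Consider the sets $A=\{y\le v\}\setminus\{y\le z\}$ with $v,z\in[-\infty,\infty]^m$. They have at most $(2N+1)^{2m}$ traces on $2N$ points. Let $P$ and $\hat P$ denote the true and empirical laws. By the Vapnik–Chervonenkis relative deviation inequalities [2, Thm. 5.1], with probability at least $1-\delta$ all these sets satisfy

$$P(A)-\hat P(A)\le2\sqrt{\zeta P(A)},\qquad \hat P(A)-P(A)\le2\sqrt{\zeta\hat P(A)}.$$

It follows that they all satisfy

$$|\hat P(A)-P(A)|\le2\sqrt{\zeta P(A)}+4\zeta. \tag{9}$$

**Theorem 5.1** *For $0<\tau\le0.02$ there is a constant $C$, depending only on $\tau$, with the following property. Let $0.9\le p_0<p<1$, and put*

$$\rho=\zeta/\alpha,\qquad\sigma=C\alpha\rho^{1/2},\qquad\eta=C\alpha\rho^{2/3}.$$

*Suppose that $\sigma\le\min(\alpha,p-p_0)$. Then on the event (9), which does not depend on $p$:*

(i) $\mathcal Z_{p+\sigma}\subset\hat{\mathcal Z}_p\subset\operatorname{co}\hat{\mathcal Z}_p\subset\hat{\mathcal Z}_{p-\eta}\cap\mathcal Z_{p-\sigma}$.

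(ii) $\mathcal L_p(c)\subset\hat{\mathcal Z}_{p-\eta}\cap\mathcal Z_{p-\sigma}$ *for every $\tau$-admissible corner $c$.*

(iii) *We have $\hat l\ge l$. In particular, (ii) applies to $\mathcal L_p$ if some slope bound satisfies $\Gamma\le2p_0-1-\tau$.*

**Proof:** We take $C\ge8$, so $\rho\le1$. If $P(A)\le2\alpha$, the right hand side of (9) is at most $7\alpha\sqrt\rho$. Also, $s-2\sqrt{\zeta s}$ increases for $s\ge\zeta$. Hence

$$\begin{aligned}
P(A)\le\alpha-\sigma\ &\Longrightarrow\ \hat P(A)\le\alpha,\\
P(A)\ge\alpha+\sigma\ &\Longrightarrow\ \hat P(A)\ge\alpha+\sigma-7\alpha\sqrt\rho>\alpha .
\end{aligned}\tag{10}$$

Applying this to complements of orthants and to coordinate half-spaces gives $\mathcal Z_{p+\sigma}\subset\hat{\mathcal Z}_p\subset\mathcal Z_{p-\sigma}$ and $\hat l\ge l$.

Let $z$ belong to $\operatorname{co}\hat{\mathcal Z}_p$ or to $\mathcal L_p(c)$. There is a finitely valued $V$ with $\mathbb EV\le z$ and $\mathbb E\hat F(V)\ge p$. In the first case its values lie in $\hat{\mathcal Z}_p$, and in the second case $V\ge c$.

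Take any $z'>z$ with $F(z')\ge p-\sigma$. Then $z'\in\Omega$ and $1-F(z')\le2\alpha$. Every value $v$ of $V$ satisfies $F(v\wedge z')\ge0.8$ in the first case and $v\wedge z'\ge c$ in the second. So Proposition 3.2 applies.

Write $\Delta(v,z')=\alpha s$, and use (9) for the two differences of the orthants at $v$ and $z'$. Together with (4) this gives

$$\hat F(v)-\hat F(z')-\langle u(z'),v-z'\rangle\le\alpha\Big(3\sqrt{\rho s}+8\rho-\frac\tau8\min(s^2,s)\Big)\le C_1\alpha\rho^{2/3}.$$

The last step maximizes over $s\ge0$, and $C_1$ depends only on $\tau$. Averaging over $V$, and using $u(z')\ge0$ and $\mathbb EV\le z'$, we get

$$\hat F(z')\ge p-C_1\alpha\rho^{2/3}. \tag{11}$$

Set $C=C_1+8$. If $F(z)<p-\sigma$, we can choose $z'=z+t\mathbf 1$ with $t>0$ and $F(z')=p-\sigma$. Then (10) gives $\hat F(z')\le p-(C_1+1)\alpha\sqrt\rho$, contradicting (11). Hence $F(z)\ge p-\sigma$.

Inequality (11) therefore holds for all $z'>z$. By right continuity, $\hat F(z)\ge p-\eta$. □

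Part (i) needs no slope bound, so it holds for every $m$ and $d$ with an absolute constant $C$.

To interpret the theorem, let $\hat v(p)$, $v_{\rm co}(p)$ and $v_{\rm LP}(p)$ be the optimal values of (1) over $\hat{\mathcal Z}_p$, $\operatorname{co}\hat{\mathcal Z}_p$ and $\mathcal L_p$. The second is the bound computed by the methods of [4]. Under (5), the theorem gives

$$\hat v(p)\le v_{\rm co}(p)\le v_{\rm LP}(p)\le\hat v(p-\eta).$$

The relaxed solution is itself feasible at level $p-\eta$, so no rounding is needed. Since these conclusions come from inclusions of sets, they remain true for nonconvex or integer $\mathcal D$.

For fixed $\tau$ and $\delta$, and small $\varepsilon$, we have $\sigma\le\varepsilon\alpha$ once $N$ is of order $m/(\alpha\varepsilon^2)$, up to a logarithmic factor. System (2) then has size $(m/\alpha+m^2)/\varepsilon^2$, up to the same factor.

The order of $\eta$ cannot be improved, apart from the logarithm.

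**Proposition 5.2** *There are absolute constants $c_1,C_2>0$ with the following property. Let $Y$ be standard normal, $\alpha\le0.1$, $m\ge C_2$, and $\nu:=\alpha N/m\ge C_2$. With probability at least $c_1$ there exist $p'\in[1-\alpha,1-\alpha/4]$ and $z\in\operatorname{co}\hat{\mathcal Z}_{p'}$ such that $\hat F(z)\le p'-c_1\alpha\nu^{-2/3}$.*

**Proof:** Let $\bar\Phi(b)=\alpha/(2m)$ and $z=b\mathbf 1$. Put $\theta=\theta_0\nu^{-1/3}$ and $s=\theta/b$, where $\theta_0$ is a small absolute constant chosen below.

Let $A_i^+$ count the scenarios with $i$th component in $(b,b+s]$ and all other components at most $b-s$. Define $A_i^-$ in the same way with the interval $(b-s,b]$. Let $B$ count the scenarios with at least two components in $(b-s,b+s]$.

Each of the two short intervals has probability $s\varphi(b)(1+O(\theta))$, which is of order $\theta\alpha/m$. So $\mu=\mathbb EA_i^+$ is of order $\theta\nu=\theta_0\nu^{2/3}$, and

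$$|\mathbb EA_i^--\mu|=O(\theta_0^{3/2}\sqrt\mu),\qquad \mathbb EB=O(N\theta^2\alpha^2)=O(\theta_0^{3/2}m\sqrt\mu).$$

Call $i$ *good* if $A_i^+\ge\mu+\sqrt\mu$ and $A_i^-\le\mu$. By the central limit theorem for multinomial counts, this has probability at least an absolute constant $c_0>0$ when $\theta_0$ is small and $\mu$ is large. Hence at least $c_0m/2$ indices are good with probability at least $c_0/2$.

By Markov's inequality we can fix $\theta_0$ so that $B\le c_0m\sqrt\mu/16$ except with probability $c_0/8$. For large $C_2$, Chebyshev's inequality gives $0.4\alpha\le1-\hat F(z)\le0.6\alpha$ except with probability $c_0/8$. All three events hold together with probability at least $c_0/4$.

In that case choose disjoint sets $I,J$ of good indices with $|I|=|J|\ge c_0m/8$, and put $z^\pm=z\pm s(\mathbf 1_I-\mathbf 1_J)$. Each raised component gains at least $\mu+\sqrt\mu$ scenarios. Each lowered component loses at most $\mu$, apart from scenarios counted by $B$. Thus

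$$N\big(\hat F(z^\pm)-\hat F(z)\big)\ge|I|\sqrt\mu-B\ge c_0m\sqrt\mu/16 .$$

The quantity $m\sqrt\mu/N$ is of order $\alpha\nu^{-2/3}$, and $z=(z^++z^-)/2$. We may therefore take $p'=\hat F(z)+c_1\alpha\nu^{-2/3}$ with a small absolute constant $c_1$. □

## 6 The corner method

When (5) fails, we can restore admissibility by moving the corner towards the current solution. Let $\Gamma>0$ be any slope bound and put $t=\min(1,1/(2\Gamma))$.

**The Corner Method**

**Step 0:** Select $x^0\in\mathcal D$ with $g(x^0)\in\hat{\mathcal Z}_p$. Set $k=0$.

**Step 1:** Set $c^k=(1-t)g(x^k)+t\hat l$.

**Step 2:** Let $x^{k+1}$ maximize $f(x)$ subject to $x\in\mathcal D$ and $g(x)\in\mathcal L_p(c^k)$.

**Step 3:** Replace $k$ by $k+1$ and return to Step 1.

The problem in Step 2 is convex. It is a linear program when $f$ and $g$ are affine and $\mathcal D$ is a polytope.

**Theorem 6.1** *Assume the hypotheses of Theorem 5.1 with $\tau=0.02$, and assume that (9) holds. Let $\bar x\in\mathcal D$ satisfy $F(g(\bar x))\ge p+2\sigma/t$. Then all iterates exist, $g(x^k)\in\hat{\mathcal Z}_{p-\eta}\cap\mathcal Z_{p-\sigma}$, and*

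$$f(\bar x)-f(x^k)\le(1-t)^k\big(f(\bar x)-f(x^0)\big).$$

**Proof:** Suppose inductively that $g(x^k)\ge\hat l$ and $F(g(x^k))\ge p-\sigma$. For $k=0$ this follows from Theorem 5.1(i).

We have $c^k\ge\hat l\ge l$. For $z\in\Omega$, Lemma 3.1 gives $T_z(g(x^k))\ge p_0$. Therefore

$$T_z(c^k)\ge(1-t)p_0+t(p_0-\Gamma)\ge p_0-\tfrac12\ge\alpha_0+0.02,$$

and $c^k$ is admissible.

Put $v=(1-t)g(x^k)+tg(\bar x)$. Since $g(\bar x)\in\hat{\mathcal Z}_p$, we have $v\ge c^k$. Concavity of $F$ on $\mathcal Z_{1/2}$ gives $F(v)\ge p+\sigma$, so $v\in\hat{\mathcal Z}_p$. By Lemma 2.1 and the concavity of $g$, the point $(1-t)x^k+t\bar x$ is feasible in Step 2.

Thus $x^{k+1}$ exists and $f(x^{k+1})\ge(1-t)f(x^k)+tf(\bar x)$. Theorem 5.1(ii) and the inequality $g(x^{k+1})\ge c^k$ complete the induction. □

In the copula case we may take $\alpha_0=\min(2\alpha,0.1)$. Proposition 3.3(a) then gives $1/t=O(1+\alpha\ln m)$.

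## 7 Illustration

Consider the copula case with $p_0=0.949$ and $\kappa=5$. Then $a>1.63$ and $1/M(5)\le5.2$. Whenever $\mathbb P[\max_iX_i>5]\le0.051$, Proposition 3.3(a) gives

$$\Gamma\le0.051\cdot5.2\cdot3.37<0.894<0.898=2p_0-1 .$$

Since $\bar\Phi(5)<2.87\cdot10^{-7}$, this covers all $p\ge0.95$, all correlation matrices, and all $m\le170{,}000$. In the same way, $p_0=0.989$ and $\kappa=10$ cover $p\ge0.99$ and $m\le10^{21}$.

In the cash matching problem of [4], $p=0.95$ and $Y$ consists of the partial sums of eleven normal liabilities, so (5) holds. Normality of the liabilities is not essential. If they are nonconstant increasing convex functions of eleven jointly normal variables with a nonsingular covariance matrix, for example correlated lognormal variables, then Proposition 3.3(b) gives $\Gamma<0.888$ at $p_0=0.949$.

For large samples, the binary problem used in [4] to generate efficient points can therefore be replaced by minimizing $\langle u,z\rangle$ over $\mathcal L_p$, where $u\ge0$ is the current multiplier. Once the constraint $\sum_sy_s\le\alpha N$ is dualized, this is a closure problem, which a minimum cut solves [17]. Alternatively, inserting (2) into the model turns the whole cash matching problem into one linear program.

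The constant $C$ has not been optimized, and Theorem 5.1 says nothing about a sample as small as the 100 scenarios used in [4]. We report no computational experiments.
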